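# Persistent instability of the optimal set of continuous linear programs in a Schur space of cotype 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns linear optimization problems in a Banach space whose constraints depend continuously on an index ranging over a compact metric space. We construct a separable Banach space with the Schur property and cotype 2, together with a nonempty set of such problems that is open under perturbations of all the data preserving this continuity. On this set the strong Slater condition holds, the feasible sets are bounded and vary in a Lipschitz way, and the optimal value is locally Lipschitz. Nevertheless, the optimal set mapping is nowhere upper semicontinuous, even for the weak topology. It is generically empty, and it is lower semicontinuous at no solvable problem. Thus boundedness cannot replace compactness in the upper semicontinuity theorem of Dinh, Goberna and López, even for a dense set of continuous linear problems, and even in a space that does not contain $c_0$ or uniform copies of $\ell_\infty^n$.

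## 1. Introduction

Let $X$ be a real Banach space and $T$ a compact metric space. We study the problems

$$
(\mathrm P)\qquad \inf\ c(x)\quad\text{s.t.}\quad (Ax)(t)\le b(t),\ \ \forall t\in T,
$$

where $c\in X^*$, $b\in C(T)$, and $A:X\to C(T)$ is a bounded linear operator. We call them *continuous linear problems* and write $\sigma=(A,b)$ and $\pi=(c,\sigma)$. The feasible set, the optimal value and the optimal set are denoted by $\mathcal F(\sigma)$, $\vartheta(\pi)$ and $\mathcal F^{opt}(\pi)$. The sublevel sets are

$$
\mathcal L(\pi,\lambda):=\{x\in\mathcal F(\sigma):c(x)\le\lambda\}.
$$

Dinh, Goberna and López [6] developed a stability theory for a much larger class of problems in Banach spaces. Their Theorem 8 gives the upper semicontinuity of $\mathcal F^{opt}$ at $\pi$ under three hypotheses: the objective is upper semicontinuous, $\mathcal F$ is lower semicontinuous at $\sigma$, and $\mathcal L$ maps a neighborhood of $(\pi,\vartheta(\pi))$ into a compact set.

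The last hypothesis never holds for a problem (P) with a Slater point and finite value in infinite dimension, since $\mathcal L(\pi,\lambda)$ has interior points for $\lambda>\vartheta(\pi)$. One may still hope that boundedness suffices after an arbitrarily small change of the data. This is true in spaces with the Radon–Nikodým property, and false in $c_0$. We show that excluding $c_0$, even in very strong ways, does not make it true.

**Main result** (Theorems 1–3 and Proposition 1). *For every $r\in\,]0,1[$ there are a separable Banach space $X$ with the Schur property and cotype 2, a compact metric space $T$, and an isometric embedding $A_0:X\to C(T)$ with the following property. Let*

$$
U:=\Big\{(c,A,b):\ c\in X^*,\ \ \|A-A_0\|<\tfrac{1-r}{640},\ \ \|b-1\|_\infty<r\Big\}.\tag{1.1}
$$

*Every problem in $U$ has a strong Slater point and a bounded feasible set, and $\mathcal F$ is Lipschitz on $U$ for the Hausdorff distance. However, $\mathcal F^{opt}$ is upper semicontinuous at no problem of $U$ and lower semicontinuous at no solvable problem of $U$. The solvable problems are meager in $U$.*

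The set $U$ is open among the continuous linear problems. Example 2 shows that perturbations of the left-hand side which are discontinuous in $t$ can restore upper semicontinuity, so this restriction is needed.

### 1.1. Antecedents

In $\mathbb R^n$, the stability of linear semi-infinite problems is analyzed in [5], and generic strong uniqueness in [8].

In Banach spaces, the closest results concern a *fixed* bounded closed convex feasible set. Such a set is *dentable* if it has slices of arbitrarily small diameter. Under the Radon–Nikodým property, a generic objective strongly exposes the set (Phelps [10], Bourgain [1]). If the set is separable and not dentable, a generic objective has no minimizer (Bourgain and Stegall, see [3]). Bourgain and Rosenthal [2] constructed a Schur subspace of $L_1$ containing a non-dentable set. Kadets and Werner [9] refined their construction so that the unit ball itself is non-dentable.

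| Ref. | Space | Constraints | Conclusion |
|---|---|---|---|
| [10], [1] | Radon–Nikodým | fixed | generic well-posedness |
| [2], [9], with [3] | Schur, cotype 2 | fixed | generic unsolvability can occur |
| box constraints | $c_0$ | perturbed | non-dentability persists |
| this paper | Schur, cotype 2 | perturbed, continuous in $t$ | non-dentability and generic unsolvability persist |

*Table 1*

Results for a fixed set do not settle our question. In every Banach space, the standard description of the unit ball acquires a sharp vertex after a small change of the right-hand side (Example 1).

The box constraints $|x_n|\le1$ in $c_0$ do resist perturbation, because only finitely many of them are nearly active at any feasible point. This mechanism is unavailable without $c_0$: by Fonf's theorem [7], every infinite-dimensional polyhedral Banach space contains $c_0$. We know of no earlier example of persistent instability in a space without $c_0$.

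Two ideas in the construction come from earlier work. Adding one finite-dimensional piece for each vector of a dense sequence is the scheme of [2] and [9]. Preserving cotype 2 along a chain of extensions, by means of bounded functions with prescribed Rademacher coefficients, is in the spirit of Pisier [11]. The new ingredient is the one-sided extension rule (3.1). It absorbs every small continuous perturbation of the constraints and still leaves room for such functions.

### 1.2. Organization

§2 collects definitions and tools. §3 constructs $X$ and $T$ and proves the Schur property and cotype 2. §4 deals with the parameter space and the feasible set mapping, and §5 with the sublevel sets. §6 proves the instability of $\mathcal F^{opt}$ and closes with two examples that delimit the result.

## 2. Preliminaries

The closed unit ball of $X$ is $\mathbb B$, and $|\cdot|$ is the Euclidean norm. Inequalities between vectors of $\mathbb R^n$ are understood coordinatewise.

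Let $\Omega_N:=\{-1,1\}^N$, and let $\mathbb E$ denote the average over $\omega\in\Omega_N$. The space $X$ has *cotype 2* if there is $\kappa>0$ such that

$$
\mathbb E\Big\|\sum_{i=1}^N\omega_ix_i\Big\|\ge\kappa\Big(\sum_{i=1}^N\|x_i\|^2\Big)^{1/2}\tag{2.1}
$$

for all finite families in $X$. It has the *Schur property* if weakly convergent sequences converge in norm. In that case weakly Cauchy sequences also converge in norm.

A set-valued mapping $\mathcal S$ is *upper semicontinuous* (usc) at $\pi$ if every open set containing $\mathcal S(\pi)$ contains $\mathcal S(\pi')$ for all $\pi'$ near $\pi$. It is *lower semicontinuous* (lsc) at $\pi$ if every open set meeting $\mathcal S(\pi)$ meets $\mathcal S(\pi')$ for all $\pi'$ near $\pi$. It is *closed* if its graph is closed.

A problem is *solvable* if its optimal set is nonempty. A point $x$ is a *strong Slater point* if $\sup_T(Ax-b)<0$.

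We use two classical theorems.

* **Brøndsted–Rockafellar** [4]. Let $F\subset X$ be closed and convex, $c\in X^*$ and $\varepsilon>0$. If $y\in F$ satisfies $c(y)\le\inf c(F)+\varepsilon^2$, then there are $c'\in X^*$ and a minimizer $y'$ of $c'$ on $F$ with $\|c'-c\|\le\varepsilon$ and $\|y'-y\|\le\varepsilon$.
* **Rosenthal** [12]. A bounded sequence with no weakly Cauchy subsequence has a subsequence equivalent to the unit vector basis of $\ell_1$.

For $u:\Omega_N\to\mathbb R$ put $\widehat u:=(\mathbb E[\omega_iu(\omega)])_{i\le N}\in\mathbb R^N$. Bessel's inequality gives $|\widehat u|^2\le\mathbb E[u^2]$.

**Lemma 1.** *For every $\alpha\in\mathbb R^N$ there is $u:\Omega_N\to\mathbb R$ with $\widehat u=\alpha$ and $\|u\|_\infty\le2|\alpha|$.*

*Proof.* The compact convex set $\{\widehat u:\|u\|_\infty\le1\}$ has support function $\xi\mapsto\mathbb E|\langle\xi,\omega\rangle|$. By Khintchine's inequality this is at least $|\xi|/2$. Hence the set contains the ball of radius $1/2$. ∎

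## 3. The decision space and the index set

From now on $r\in\,]0,1[$ is fixed, and

$$
\delta:=\frac{1-r}{16},\qquad\kappa:=\frac{\delta}{10}.
$$

Let $V$ be the vector space with basis $\{e_{n,j}:n\ge1,\ 1\le j\le n\}$. Put $V_0:=\{0\}$ and $V_n:=\operatorname{span}\{e_{k,j}:k\le n\}$. The *coordinates* of a linear functional $t$ are the numbers $t(e_{k,j})$. The construction has three steps.

**1st.** Consider the pairs $(y,P)$ in which $y\in V$ has rational coefficients and $P$ is a finite list of polynomials, with rational coefficients, in finitely many coordinates. There are countably many such pairs. Arrange them in a sequence $(y_n,P_n)_{n\ge1}$ in which every pair occurs and

* $y_n\in V_{n-1}$;
* $P_n$ has at most $n$ entries and involves only coordinates with $k<n$.

This is achieved by inserting the pair $(0,0)$ as often as necessary. After padding with zeros, $P_n$ is a map $V_{n-1}^*\to\mathbb R^n$. Let $\varphi_n$ be $P_n$ followed by the metric projection onto the Euclidean ball of radius $\kappa$. Thus $\varphi_n$ is continuous and $|\varphi_n|\le\kappa$.

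**2nd.** We define inductively compact symmetric sets $T_n\subset V_n^*$, containing $0$, such that

$$
\|x\|:=\max_{t\in T_n}t(x),\qquad x\in V_n,
$$

is a norm on $V_n$ extending the norm of $V_{n-1}$. Start with $T_0:=\{0\}$. Given $T_{n-1}$, put

$$
z_n:=y_n/\max\{1,\|y_n\|\}.
$$

Identify $t\in V_n^*$ with the pair $(s,w)$, where $s=t|_{V_{n-1}}$ and $w=(t(e_{n,j}))_{j\le n}$. Let $T_n$ consist of the pairs such that $s\in T_{n-1}$, $|w|\le1$, and

$$
\begin{aligned}
s(z_n)>\delta\ &\Longrightarrow\ w\le\varphi_n(s),\\
s(z_n)<-\delta\ &\Longrightarrow\ w\ge-\varphi_n(-s).
\end{aligned}\tag{3.1}
$$

The set $T_n$ is symmetric. It is compact because violating (3.1) is an open condition. For $s\in T_{n-1}$ define

$$
\gamma_n(s):=\begin{cases}\varphi_n(s),&s(z_n)>\delta,\\-\varphi_n(-s),&s(z_n)<-\delta,\\0,&\text{otherwise.}\end{cases}
$$

Then $(s,\gamma_n(s))\in T_n$, so the norm of $V_{n-1}$ is unchanged. Moreover,

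$$
(0,w)\in T_n\quad\text{whenever }|w|\le1.\tag{3.2}
$$

In particular $0\in T_n$, and $\|x\|>0$ for $x\in V_n\setminus V_{n-1}$.

**3rd.** Let $X$ be the completion of $V$. It is separable and infinite-dimensional. Put

$$
T:=\{t\in X^*:\ t|_{V_n}\in T_n\ \text{for all }n\}.
$$

This is a weak\* closed subset of the dual unit ball, hence a compact metrizable space. Its topology is that of convergence of the coordinates.

A linear functional on $V$ whose restrictions lie in the sets $T_n$ has norm at most one, so it defines an element of $T$. Hence every element of $T_n$ extends to an element of $T$, and by density $\|x\|=\max_{t\in T}t(x)$ for all $x\in X$. Therefore

$$
(A_0x)(t):=t(x)
$$

defines an isometric embedding $A_0:X\to C(T)$.

The condition $|w|\le1$ and (3.2) give the first of the following formulas, and the second follows from it:

$$
\Big\|\sum_{j\le n}\xi_je_{n,j}\Big\|=|\xi|\quad(\xi\in\mathbb R^n),\qquad\quad\sum_{j\le n}v(e_{n,j})^2\le\|v\|^2\quad(v\in X^*).\tag{3.3}
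$$

The next lemma states what the rule (3.1) is designed to achieve.

**Lemma 2.** *Let $z\in\mathbb B$ and $\eta>0$, and let $G:T\to\mathbb R^m$ be continuous with $|G|\le\kappa$. Then there is $n\ge m$ such that*

$$
t(e_{n,j})\le G_j(t)+\eta\qquad\text{for all }j\le m\text{ and all }t\in T\text{ with }t(z)\ge2\delta.
$$

*Proof.* Choose $y\in V$ with rational coefficients, $\|y\|\le1$ and $\|y-z\|<\delta$. The coordinates separate the points of $T$. By the Stone–Weierstrass theorem there is a list $P$ of $m$ rational polynomials with $|P-G|\le\eta$ on $T$.

Take $n$ with $(y_n,P_n)=(y,P)$. Then $n\ge m$ and $z_n=y$. The metric projection is nonexpansive and fixes $(G(t),0)$, so $|\varphi_n(t|_{V_{n-1}})-(G(t),0)|\le\eta$ on $T$. If $t(z)\ge2\delta$, then $t(z_n)>\delta$, and (3.1) gives the conclusion. ∎

The second lemma shows that $T$ remains large in spite of (3.1).

**Lemma 3.** *Let $v_1,\dots,v_N\in X^*$ satisfy $\sum_i\|v_i\|^2\le\kappa^2$. Let $l\ge0$, and let $\Phi_l:\Omega_N\to T_l$ satisfy*

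$$
\mathbb E[\omega_i\Phi_l(\omega)]=v_i|_{V_l},\qquad i\le N.
$$

*Then there is $\Phi:\Omega_N\to T$ such that $\Phi(\omega)|_{V_l}=\Phi_l(\omega)$ for all $\omega$, and $\mathbb E[\omega_i\Phi(\omega)]=v_i$ for all $i$.*

*Proof.* It suffices to extend a map $\Phi_{n-1}$ with the stated property to a map $\Phi_n$ with the same property. Iteration then defines $\Phi$, and the required identities pass from $V$ to $X$ by density.

Define real functions on $\Omega_N$ by

$$
\psi(\omega):=\Phi_{n-1}(\omega)(z_n),\qquad(\chi_j(\omega))_{j\le n}:=\gamma_n(\Phi_{n-1}(\omega)).
$$

Since $\|z_n\|\le1$ and $\widehat\psi=(v_i(z_n))_{i\le N}$, we have $\|\psi\|_\infty\le1$ and $|\widehat\psi|\le\kappa$. Also $\sum_j\chi_j^2\le\kappa^2$ pointwise, so Bessel's inequality gives $\sum_j|\widehat\chi_j|^2\le\kappa^2$. Put

$$
\alpha_j:=(v_i(e_{n,j}))_{i\le N}-\widehat\chi_j,\qquad\beta_j:=\frac{|\alpha_j|}{4\kappa}.
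$$

By (3.3), $\sum_j\sum_iv_i(e_{n,j})^2\le\kappa^2$. Hence $\sum_j|\alpha_j|^2\le4\kappa^2$, that is, $\sum_j\beta_j^2\le1/4$.

If $\beta_j=0$, set $u_j:=0$. Otherwise the vector $\alpha_j/\beta_j+\widehat\psi$ has length at most $5\kappa$, and Lemma 1 provides $u_j$ with

$$
\widehat u_j=\alpha_j/\beta_j+\widehat\psi,\qquad\|u_j\|_\infty\le10\kappa=\delta.
$$

Now define

$$
w_j:=\chi_j+\beta_j(u_j-\psi),\qquad\Phi_n(\omega):=\big(\Phi_{n-1}(\omega),(w_j(\omega))_{j\le n}\big).
$$

In both cases $\widehat w_j=\widehat\chi_j+\alpha_j=(v_i(e_{n,j}))_{i\le N}$. Thus $\mathbb E[\omega_i\Phi_n(\omega)]=v_i|_{V_n}$.

It remains to check that $\Phi_n(\omega)\in T_n$. First,

$$
|(w_j(\omega))_{j\le n}|\le\kappa+\tfrac12(1+\delta)\le1.
$$

If $\psi(\omega)>\delta$, then $u_j(\omega)-\psi(\omega)<0$, so $w_j(\omega)\le\chi_j(\omega)$ for all $j$. Likewise, if $\psi(\omega)<-\delta$, then $w_j(\omega)\ge\chi_j(\omega)$ for all $j$. By the definition of $\gamma_n$, these are the two requirements in (3.1). ∎

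A *fiber of level $l$* is a set $\{t\in T:t|_{V_l}=s\}$ with $s\in T_l$. Every nonempty open subset of $T$ contains a fiber. Applying Lemma 3 with $N=1$ and $\Phi_l(1)=\Phi_l(-1)=s$ gives the following.

**Corollary 1.** *If $v\in X^*$ vanishes on $V_l$ and $\|v\|\le\kappa$, then every fiber of level $l$ contains points $t^+,t^-$ with $v=(t^+-t^-)/2$. In particular, $T$ has no isolated points.*

**Theorem 1.** *The space $X$ has cotype 2 and the Schur property.*

*Proof.* Given $x_1,\dots,x_N\in X$, choose $v_i\in X^*$ with

$$
\sum_i\|v_i\|^2\le\kappa^2,\qquad\sum_iv_i(x_i)=\kappa\Big(\sum_i\|x_i\|^2\Big)^{1/2}.
$$

Let $\Phi$ be given by Lemma 3 with $l=0$. Then

$$
\mathbb E\Big\|\sum_i\omega_ix_i\Big\|\ge\mathbb E\Big[\Phi(\omega)\Big(\sum_i\omega_ix_i\Big)\Big]=\sum_iv_i(x_i),
$$

which is (2.1).

If the Schur property fails, there is a weakly null sequence $(x_k)$ of unit vectors. The closed sets

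$$
\{t\in T:\ |t(x_k)|\le\kappa/4\ \text{ for all }k\ge k_0\},\qquad k_0\in\mathbb N,
$$

cover $T$. By Baire's theorem one of them contains a fiber, say of level $l$. By Corollary 1, $|v(x_k)|\le\kappa/4$ whenever $k\ge k_0$, $v|_{V_l}=0$ and $\|v\|\le\kappa$.

The Hahn–Banach theorem then gives $x_k'\in V_l$ with $\|x_k-x_k'\|\le1/4$ for $k\ge k_0$. Since $V_l$ is finite-dimensional, $x_k'\to x'$ along a subsequence. Weak lower semicontinuity of the norm yields $\|x'\|\le1/4$. Along this subsequence $\limsup\|x_k\|\le1/2$, a contradiction. ∎

## 4. The parameter space and the feasible set mapping

We give the continuous linear problems on $X$ with index set $T$ the complete metric

$$
d(\pi,\pi'):=\max\{\|c-c'\|,\ \|A-A'\|,\ \|b-b'\|_\infty\}.
$$

For $v\in X^*$ and $\beta\in\mathbb R$ one has $\sup_{\|x\|\le k}|v(x)-\beta|=k\|v\|+|\beta|$. Hence $d$ induces the same topology on these problems as the metric of [6].

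In terms of our constants, the open set $U$ of (1.1) is given by $\|A-A_0\|<\kappa/4$ and $\|b-1\|_\infty<r$. For $\pi\in U$ we therefore have

$$
\|A\|\le\tfrac98,\qquad16\delta<b(t)<2\quad(t\in T).\tag{4.1}
$$

**Proposition 1.** *Let $\pi,\pi'\in U$.*

(i) *The origin is a strong Slater point, and $8\delta\mathbb B\subset\mathcal F(\sigma)\subset3\mathbb B$.*

(ii) *The Hausdorff distance between $\mathcal F(\sigma)$ and $\mathcal F(\sigma')$ is at most $d(\pi,\pi')/\delta$.*

(iii) *$|\vartheta(\pi)-\vartheta(\pi')|\le(3+\|c\|/\delta)\,d(\pi,\pi')$, and $\mathcal F^{opt}$ is closed on $U$.*

*Proof.* (i) The Slater condition and the first inclusion follow from (4.1). If $x$ is feasible, then $\|x\|=\max_TA_0x\le2+\kappa\|x\|/4$, so $\|x\|\le3$.

(ii) Let $\Delta:=d(\pi,\pi')$ and $x\in\mathcal F(\sigma)$. By (i) and (4.1),

$$
A'x\le b'+4\Delta\le\Big(1+\frac{\Delta}{4\delta}\Big)b'.
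$$

So $x/(1+\Delta/(4\delta))$ belongs to $\mathcal F(\sigma')$, and its distance from $x$ is at most $\Delta/\delta$. The roles of $\sigma$ and $\sigma'$ can be exchanged.

(iii) The estimate follows from (i) and (ii). If $\pi_k\to\pi$, $x_k\in\mathcal F^{opt}(\pi_k)$ and $x_k\to x$, then $Ax\le b$ and $c(x)=\lim\vartheta(\pi_k)=\vartheta(\pi)$. ∎

## 5. Uniform non-compactness of the sublevel sets

Lemma 2 with $G=0$ gives many directions along which the nearly active nominal constraints hardly increase. A perturbation of $A_0$ may spoil these directions. We cancel its effect with a smaller correction, again supplied by Lemma 2. We then cancel its effect on that correction, and so on.

**Lemma 4.** *Let $A:X\to C(T)$ satisfy $\|A-A_0\|\le\kappa/4$, and let $z\in\mathbb B$, $m\in\mathbb N$ and $\eta>0$. Then there are $h_1,\dots,h_m\in X$ such that*

$$
\tfrac23|\xi|\le\Big\|\sum_{j\le m}\xi_jh_j\Big\|\le\tfrac43|\xi|\qquad(\xi\in\mathbb R^m),\tag{5.1}
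$$

$$
(Ah_j)(t)\le\eta\qquad\text{for all }j\le m\text{ and all }t\in T\text{ with }t(z)\ge2\delta.\tag{5.2}
$$

*Proof.* Put $S:=A-A_0$. We define recursively continuous maps $G^k:T\to\mathbb R^m$ with $|G^k|\le\kappa$, and integers $n_k\ge m$.

Start with $G^0:=0$. Given $G^k$, let $n_k$ be provided by Lemma 2 for $z$, $G^k$ and the tolerance $3\eta/4$. Then set

$$
G^{k+1}_j(t):=-4\,(Se_{n_k,j})(t),\qquad j\le m.
$$

This map is continuous because $S$ takes its values in $C(T)$. Applying (3.3) to the functional $x\mapsto(Sx)(t)$ gives $|G^{k+1}(t)|\le4\|S\|\le\kappa$.

Define

$$
h_j:=\sum_{k\ge0}4^{-k}e_{n_k,j}.
$$

Since $\sum_{k\ge1}4^{-k}=1/3$, (5.1) follows from (3.3) and the triangle inequality. If $t(z)\ge2\delta$, then

$$
t(h_j)\le\sum_{k\ge0}4^{-k}\Big(G^k_j(t)+\frac{3\eta}4\Big)=\eta-\sum_{k\ge0}4^{-k}(Se_{n_k,j})(t)=\eta-(Sh_j)(t).
$$

This is (5.2). ∎

**Theorem 2.** *Let $\pi\in U$ and $\lambda>\vartheta(\pi)$. Then $\mathcal L(\pi,\lambda)$ contains arbitrarily large finite sets whose points are at mutual distances greater than $5\delta$. In particular, $\mathcal F(\sigma)$ is not dentable.*

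*Proof.* Take $x\in\mathcal F(\sigma)$ with $c(x)<\lambda$, and then $\eta\in\,]0,1/10[$ such that

$$
\frac{c(x)+6\delta\eta}{1+\eta}<\lambda.
$$

Let $m$ be arbitrary. Apply Lemma 4 with $z=x/3$, which lies in $\mathbb B$ by Proposition 1, and put

$$
x_j:=\frac{x+6\delta h_j}{1+\eta},\qquad j\le m.
$$

We check that $x_j$ is feasible. If $t(x)\ge6\delta$, then (5.2) and (4.1) give

$$
\big(A(x+6\delta h_j)\big)(t)\le b(t)+6\delta\eta\le(1+\eta)\,b(t).
$$

If $t(x)<6\delta$, then $(Ax)(t)\le6\delta+3\kappa/4\le7\delta$. Hence (5.1) and (4.1) give

$$
\big(A(x+6\delta h_j)\big)(t)\le7\delta+6\delta\cdot\tfrac98\cdot\tfrac43=16\delta<(1+\eta)\,b(t).
$$

Next, for $i\ne j$, (5.1) yields

$$
\|x_i-x_j\|\ge\frac{4\sqrt2\,\delta}{1+\eta}>5\delta.
$$

Finally, (5.1) implies $\sum_jc(h_j)^2\le2\|c\|^2$. So $|c(h_j)|\le\eta$ for all but at most $2\|c\|^2/\eta^2$ indices, and this bound does not depend on $m$. Whenever $|c(h_j)|\le\eta$, the choice of $\eta$ gives $c(x_j)<\lambda$. Taking $m$ large completes the proof. ∎

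**Corollary 2.** *If $\pi\in U$, $\lambda>\vartheta(\pi)$, and $K\subset X$ is nonempty and compact, then some $y\in\mathcal L(\pi,\lambda)$ satisfies $\operatorname{dist}(y,K)>2\delta$.*

*Proof.* The set $K+2\delta\mathbb B$ is covered by finitely many closed balls of radius $5\delta/2$. Each of these balls contains at most one point of a set as in Theorem 2. ∎

## 6. Instability of the optimal set mapping

**Theorem 3.** *The following statements hold.*

(i) *$\mathcal F^{opt}$ is usc at no $\pi\in U$. This remains true if $X$ carries its weak topology and only $c$ and $b$ are perturbed.*

(ii) *The solvable problems are dense and meager in $U$. For each fixed system $\sigma$ occurring in $U$, the objectives $c$ for which $(c,\sigma)$ is solvable are dense and meager in $X^*$.*

(iii) *$\mathcal F^{opt}$ is lsc at no solvable $\pi\in U$, even if only $c$ is perturbed.*

*Proof.* (i) We first find problems $\pi_k=(c_k,A,b_k)\to\pi$ and a bounded sequence

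$$
x_k\in\mathcal F^{opt}(\pi_k)\setminus\mathcal F^{opt}(\pi)
$$

with no norm convergent subsequence. There are two cases.

a) *$\mathcal F^{opt}(\pi)$ is compact, possibly empty.* Let $K:=\mathcal F^{opt}(\pi)\cup\{0\}$. By Corollary 2, the set $\mathcal L(\pi,\vartheta(\pi)+k^{-2})$ contains a point at distance greater than $2\delta$ from $K$. The Brøndsted–Rockafellar theorem gives $c_k\to c$ and $x_k\in\mathcal F^{opt}(c_k,\sigma)$ with $\operatorname{dist}(x_k,K)>\delta$ for large $k$. Since $\mathcal F^{opt}$ is closed, any cluster point of $(x_k)$ would lie in $K$. So there is none.

b) *$\mathcal F^{opt}(\pi)$ is not compact.* Then its intersection with the boundary of $\mathcal F(\sigma)$ is closed and not compact. Indeed, for $c\ne0$ this intersection is all of $\mathcal F^{opt}(\pi)$. For $c=0$ it is the whole boundary, which the radial projection maps continuously onto the unit sphere.

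Choose a sequence $(x_k')$ in this intersection with no convergent subsequence, and set

$$
x_k:=(1+1/k)\,x_k',\qquad\pi_k:=\big(c,A,(1+1/k)\,b\big).
$$

Then $x_k\in\mathcal F^{opt}(\pi_k)$. Moreover $x_k\notin\mathcal F(\sigma)$, because $x_k'$ is a boundary point and $0$ is an interior point of this convex set.

In either case, the Schur property shows that $(x_k)$ has no weakly Cauchy subsequence. By Rosenthal's theorem we may assume that it is equivalent to the unit vector basis of $\ell_1$. That basis is a weakly closed set, since any point of its weak closure has coordinates in $\{0,1\}$ with sum $1$. Hence $W:=X\setminus\{x_k:k\in\mathbb N\}$ is weakly open. It contains $\mathcal F^{opt}(\pi)$, but it contains none of the sets $\mathcal F^{opt}(\pi_k)$.

(ii) Both density statements follow from the Brøndsted–Rockafellar theorem. For meagerness we adapt the Bourgain–Stegall argument (see [3]). For $q\in X$, let $E_q$ be the closure in $U$ of

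$$
\{\pi\in U:\ \mathcal F^{opt}(\pi)\cap(q+\tfrac\delta2\mathbb B)\ne\emptyset\}.
$$

As $q$ runs over a countable dense subset of $X$, these sets cover the solvable problems of $U$. By Proposition 1, every $\pi\in E_q$ satisfies

$$
\inf\{c(x):x\in\mathcal F(\sigma)\cap(q+\delta\mathbb B)\}=\vartheta(\pi).\tag{6.1}
$$

Indeed, solutions in $q+\frac\delta2\mathbb B$ of problems converging to $\pi$ can be moved into $\mathcal F(\sigma)$ by displacements tending to zero, and their values tend to $\vartheta(\pi)$.

Now let $\pi\in U$ and $\tau>0$ be arbitrary. By Corollary 2 there is $y\in\mathcal L(\pi,\vartheta(\pi)+\tau\delta)$ with $\|q-y\|>2\delta$. Choose $v\in X^*$ with $\|v\|=1$ and $v(q-y)=\|q-y\|$. Every $x\in\mathcal F(\sigma)\cap(q+\delta\mathbb B)$ satisfies

$$
(c+\tau v)(x-y)\ge-\tau\delta+\tau\big(\|q-y\|-\delta\big)=\tau\big(\|q-y\|-2\delta\big)>0.
$$

This lower bound does not depend on $x$. So $(c+\tau v,\sigma)$ violates (6.1) and lies outside $E_q$. Since $\tau$ is arbitrary, the closed set $E_q$ has empty interior in $U$, and each of its sections with $\sigma$ fixed has empty interior in $X^*$.

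(iii) By (ii) and Baire's theorem, there are $c_k\to c$ with $\mathcal F^{opt}(c_k,\sigma)=\emptyset$. The definition of lower semicontinuity therefore fails for the open set $X$. ∎

**Remark 1.** Failure of semicontinuity at a problem persists in any larger parameter space. So (i) and (iii) also hold at the problems of $U$ within the parameter space of [6]. In addition, the continuity of $b$ was never used. Proposition 1 and Theorems 2 and 3 remain true if the right-hand sides range over $\ell_\infty(T)$.

**Remark 2.** Since $0\in T$, the system with $b\equiv-\varepsilon$ is inconsistent for every $\varepsilon>0$. Thus the distance from $(A_0,1)$ to inconsistency under right-hand side perturbations is $1$. The radius $r$ can be any fraction less than one of this distance, with $X$ depending on $r$. We do not know whether $r=1$ is possible in a space without $c_0$.

The two closing examples use the following observation. Suppose that $\mathcal F$ has bounded values and is Lipschitz near $\sigma$, and that some feasible $\bar x$ and some $\eta>0$ satisfy

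$$
c(x-\bar x)\ge\eta\|x-\bar x\|\qquad\text{for all }x\in\mathcal F(\sigma).\tag{6.2}
$$

Then $\mathcal F^{opt}$ is usc at $\pi$. Indeed, solutions of nearby problems are close to almost optimal points of $\mathcal F(\sigma)$, and hence close to $\bar x$. In both examples the proof of Proposition 1 gives the required Lipschitz property when $\eta$ is small.

The first example shows that Theorem 3 depends on the constraint system, and cannot be deduced from the shape of the nominal feasible set.

**Example 1.** Describe the unit ball of any nonzero Banach space by the constraints $v(x)\le1$, with $v$ ranging over the whole dual ball. Let $\|c\|=1$, let $\eta>0$ be small, and choose $\bar x\in\mathbb B$ with $-c(\bar x)\ge1-\eta$. The right-hand side

$$
b(v):=\max\{v(\bar x),\,1-3\eta\}
$$

is weak\* continuous, lies within $3\eta$ of $1$, and keeps $\bar x$ feasible.

If $v=-(1-\eta)c+\eta u$ with $\|u\|\le1$, then $v(\bar x)\ge1-3\eta$, so $b(v)=v(\bar x)$. Taking the supremum over $u$ shows that every feasible $x$ satisfies $(1-\eta)\,c(x-\bar x)\ge\eta\|x-\bar x\|$. Hence (6.2) holds.

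The second example shows that the continuity in $t$ of the left-hand side perturbations cannot be dropped.

**Example 2.** Return to our space $X$ and the system $(A_0,1)$. Fix a unit vector $\bar x$, an index $t_0\in T$ with $t_0(\bar x)=1$, and a small $\eta>0$. By Corollary 1 there are distinct indices $t_k\to t_0$ with $t_k(\bar x)>1-\eta$. Let $(v_k)$ be a sequence in the dual ball having every point of that ball as a weak\* cluster point. Replace the constraint of index $t_k$ by

$$
(t_k+\eta v_k)(x)\le(t_k+\eta v_k)(\bar x),
$$

and leave the other constraints unchanged. The data move by at most $2\eta$, uniformly in $t$, and $\bar x$ remains feasible.

Passing to weak\* limits gives $t_0(x-\bar x)+\eta\|x-\bar x\|\le0$ for every feasible $x$. Thus (6.2) holds for $c=-t_0$. Among the linear problems with uniformly bounded data, $\mathcal F^{opt}$ is therefore usc at this discontinuous problem.
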